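\documentclass[graybox]{svmult}

\usepackage{type1cm}
\usepackage[bottom]{footmisc}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newtheorem{assumption}{Assumption}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wO}{\widetilde{\Omega}}
\newcommand{\wu}{\widetilde{u}}

\begin{document}

\title*{Two-level Schwarz methods with under-resolved spectral coarse spaces for Helmholtz problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Under-resolved spectral coarse spaces}
\institute{}

\maketitle

\abstract{
The convergence theory for the spectral coarse spaces of~\cite{PN,Hu,Ma} needs an eigenvalue threshold \(\tau\) that decreases as the stability constant \(\kappa\) of the Helmholtz problem grows. We study what happens when it does not.
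After adding an absorption of order \(\tau\) to the preconditioner and a least-squares term to its coarse problem, we prove that the condition number is \(O(1+\tau\kappa)\). This holds for bounded measurable coefficients, subdomains of any size, and every \(\tau\) below a bound set by the overlap and by the continuity constant. Nothing is assumed about the coarse problem.
For constant coefficients and periodic decompositions, we show that no fixed periodic sparse coarse matrix avoids linear growth in \(\kappa\), and that the usual Galerkin coarse problem does worse. For small fixed \(\tau\), and either small subdomains or non-resonant ones with thin overlap, the Galerkin method has a condition number of order at least \(\kappa^{2}\). In a large, weakly attenuating medium, the same is true of its worst-case GMRES iteration count.
}

\section{Two-level ORAS method}

\noindent
\textbf{Model problem.}
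Let \(\Omega\subset\mathbb{R}^{d}\), \(d\in\{2,3\}\), be a bounded Lipschitz domain and let \(\omega>0\). The coefficients \(\mu,\nu\) are measurable and lie between two positive constants. For \(D\subset\Omega\) and \(u,v\in H^{1}(D)\), set
\begin{align*}
 c_{D}(u,v)&:=(\mu\nabla u,\nabla v)_{L^{2}(D)^{d}}+\omega^{2}(\nu u,v)_{L^{2}(D)},
 \qquad \|u\|_{D}^{2}:=c_{D}(u,u),\\
 a_{D}(u,v)&:=(\mu\nabla u,\nabla v)_{L^{2}(D)^{d}}-\omega^{2}(\nu u,v)_{L^{2}(D)}
 -\imath\omega(u,v)_{L^{2}(\partial D\cap\partial\Omega)}-\imath\varepsilon\,c_{D}(u,v).
\end{align*}
Here \(\varepsilon\in[0,1]\) is the attenuation of the medium. The lossless case \(\varepsilon=0\) is the heterogeneous impedance problem of~\cite{PN}.

We equip \(V:=H^{1}(\Omega)\) with the inner product \(c:=c_{\Omega}\), to which all norms and adjoints refer, and define \(A:V\to V\) by \(c(Au,v)=a_{\Omega}(u,v)\). The problem to be solved is \(Au=f\). We suppose that it is well-posed, and set
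\[
 \kappa:=\|A^{-1}\|,\qquad C_{a}:=\max(1,\|A\|).
\]
The trace inequality bounds \(C_{a}\) uniformly in \(\omega\geq1\), while \(\kappa\) is of order \(\omega\) in lossless non-trapping media. Since \(\im c(Au,u)\leq0\), expanding the square gives
\begin{equation}\label{eq:dissip}
 \|(A-s-\imath\eta)u\|^{2}\geq\|(A-s)u\|^{2}+\eta^{2}\|u\|^{2},
 \qquad s\in\mathbb{R},\ \eta\geq0.
\end{equation}

\smallskip
\noindent
\textbf{One-level method and coarse space.}
We recall the construction of Parolin and Nataf~\cite{PN}. The domain is covered by overlapping Lipschitz subdomains \(\Omega_{j}\), with a Lipschitz partition of unity \(\chi_{j}\geq0\) vanishing on \(\Gamma_{j}:=\partial\Omega_{j}\setminus\partial\Omega\). The bounded extension operators \(E_{j}:H^{1}(\Omega_{j})\to V\) produce functions supported in larger subdomains \(\wO_{j}\), and extend by zero the functions that vanish on \(\Gamma_{j}\). Let \(k_{0},k_{1}\) be such that
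\[
 \|\textstyle\sum_{j}E_{j}u_{j}\|^{2}\leq k_{0}\sum_{j}\|u_{j}\|_{\Omega_{j}}^{2}
 \ \text{ if } u_{j}|_{\Gamma_{j}}=0,
 \qquad
 \sum_{j}\|u\|_{\wO_{j}}^{2}\leq k_{1}\|u\|^{2}.
\]
One can take for them the multiplicities of the two covers.

The local forms are \(b_{j}(u,v):=a_{\Omega_{j}}(u,v)-\imath\omega(u,v)_{L^{2}(\Gamma_{j})}\). Whenever they are used, they are supposed to define well-posed problems, which is automatic if \(\varepsilon>0\). The Optimized Restricted Additive Schwarz (ORAS) preconditioner is
\[
 Mr:=\textstyle\sum_{j}E_{j}\chi_{j}v_{j},
 \qquad b_{j}(v_{j},v)=c(r,E_{j}v),\quad\forall v\in H^{1}(\Omega_{j}).
\]
Its error operator \(T:=\Id-MA\) is given by \(Tu=\sum_{j}E_{j}K_{j}u|_{\wO_{j}}\), where \(K_{j}:=\chi_{j}R_{j}\) and
\[
 b_{j}(R_{j}\wu,v)=b_{j}(\wu,v)-a_{\wO_{j}}(\wu,E_{j}v),\qquad\forall v\in H^{1}(\Omega_{j}).
\]
The function \(R_{j}\wu\) solves the homogeneous equation in \(\Omega_{j}\). The operator \(K_{j}\) is compact by~\cite[Prop.~1]{PN}, whose proof covers \(\varepsilon>0\) after division by \(1-\imath\varepsilon\). The extended generalized eigenproblem reads \(K_{j}^{*}K_{j}\wu=\lambda\wu\) in \(H^{1}(\wO_{j})\). If \(\Pi_{j}\) is the spectral projection for the eigenvalues \(\lambda>\tau\), the coarse space is
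\[
 U_{\tau}:=\textstyle\sum_{j}\operatorname{range}(E_{j}K_{j}\Pi_{j}).
\]
As in~\cite{PN}, the bound \(\|K_{j}(\Id-\Pi_{j})\|^{2}\leq\tau\) yields
\begin{equation}\label{eq:approx}
 \dist(Tu,U_{\tau})\leq\|\textstyle\sum_{j}E_{j}K_{j}(\Id-\Pi_{j})u|_{\wO_{j}}\|\leq\delta\|u\|,
 \qquad\delta:=\sqrt{k_{0}k_{1}\tau}.
\end{equation}

\smallskip
\noindent
\textbf{Galerkin coarse correction.}
Let \(P_{0}\) be the Galerkin projection on \(U_{\tau}\) for \(a_{\Omega}\), when it exists. The preconditioned operator of~\cite{PN} is
\[
 B_{0}:=\Id-(\Id-P_{0})T.
\]
It is assumed in~\cite{PN} that \(P_{0}\) exists and that \(\|\Id-P_{0}\|\leq\sigma\), and convergence follows if \(\sigma\delta<1\). For closely related spaces, stability is proved in~\cite{Hu,Ma} when the subdomain diameter and \(\sqrt{\tau}\) are both \(O(1/\omega)\). The analyses~\cite{GS,Fu} also rest on a quasi-optimal coarse problem. Galkowski, Spence and Tournier~\cite{GST} go further for polynomial coarse spaces of degree \(p\) and mesh size \(H\) in piecewise smooth media. They only need \((\omega H)^{2p}\kappa\) to be small, which is the analogue of \(\tau\kappa\ll1\), and they observe a rapid growth of the iteration count beyond that threshold.

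These results do not cover the experiments of~\cite{PN}, in which the number of eigenvectors per subdomain is fixed. There, multiplying \(\omega\) by \(4\) multiplies the one-level iteration count by \(4.1\). With the smallest coarse space, it multiplies the two-level count by \(15.6\). We address this regime. Theorem~\ref{th:main} gives the bound \(O(1+\tau\kappa)\) for a modified coarse correction. In a periodic setting with constant coefficients, Proposition~\ref{prop:linear} shows that linear growth in \(\kappa\) is unavoidable, and Theorem~\ref{th:galerkin} gives quadratic lower bounds for \(B_{0}\) under Assumption~\ref{hyp:cell}.

\section{Stabilized two-level ORAS method}

\noindent
\textbf{Coarse problem.}
We need a preconditioner for the coercive form \(c\), that is, a self-adjoint operator \(W\) on \(V\) such that
\[
 \gamma^{-2}\|u\|^{2}\leq c(Wu,u)\leq\|u\|^{2},\qquad\forall u\in V.
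\]
A local choice is the additive Schwarz operator \(W:=k_{0}^{-1}\sum_{j}W_{j}\), where \(W_{j}\) is the orthogonal projection on \(\{E_{j}v:v|_{\Gamma_{j}}=0\}\). The upper bound then follows from the definition of \(k_{0}\). The identity \(\|u\|^{2}=\sum_{j}c(W_{j}u,E_{j}\chi_{j}u)\) and the Cauchy--Schwarz inequality give the lower bound with
\[
 \gamma^{2}=2k_{0}\big(1+\big\|\mu\,\omega^{-2}\nu^{-1}\textstyle\sum_{j}|\nabla\chi_{j}|^{2}\big\|_{L^{\infty}(\Omega)}\big).
\]
Thus \(\gamma\) is bounded if the overlap is at least a fixed fraction of the wavelength, whatever the size and the number of the subdomains.

For \(0<\eta\leq1/2\), let \(A_{\eta}:=A-\imath\eta\) and \(\theta:=\gamma/(2C_{a})\). We replace \(a_{\Omega}\) in the coarse problem by
\begin{equation}\label{eq:stabform}
 s_{\eta}(u,v):=c(A_{\eta}u,v)-\imath\theta\,c(WA_{\eta}u,A_{\eta}v).
\end{equation}
In matrix notation, with coarse basis \(\mathsf{Z}\), the coarse matrix becomes \(\mathsf{Z}^{*}(\Id-\imath\theta\mathsf{A}_{\eta}^{*}\mathsf{W})\mathsf{A}_{\eta}\mathsf{Z}\). With the above \(W\), it couples two subdomains only if they have a common neighbor.

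Both modifications have a history. Absorption is the idea of the shifted Laplacian~\cite{EVO,GGS}, used in two-level Schwarz methods in~\cite{GSV}. The second term is a Galerkin least-squares term~\cite{HFH} in a computable negative norm~\cite{BLP}, with an imaginary weight as in~\cite{FW}. Without it, C\'ea's lemma gives a stability constant of order \(1/\eta\). With it, one gains a square root, as in streamline diffusion methods~\cite{JNP}, and this for every coarse space.

\begin{lemma}\label{lem:stab}
Let \(U\subset V\) be any finite dimensional subspace. For each \(u\in V\) there is a unique \(P_{\eta}u\in U\) such that \(s_{\eta}(u-P_{\eta}u,v)=0\) for all \(v\in U\), and
\[
 \|u-P_{\eta}u\|\leq(2\gamma C_{a}/\eta)^{1/2}\dist(u,U).
\]
\end{lemma}
\begin{proof}
For \(x\in V\), let \([x]:=c(WA_{\eta}x,A_{\eta}x)^{1/2}\). Then \(\|A_{\eta}x\|\leq\gamma[x]\) and \([x]\leq2C_{a}\|x\|\), so that
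\[
 -\im s_{\eta}(x,x)\geq\eta\|x\|^{2}+\theta[x]^{2},
 \qquad
 |s_{\eta}(x,y)|\leq(\gamma+2C_{a}\theta)[x]\,\|y\|=2\gamma[x]\,\|y\|.
\]
The first inequality gives existence and uniqueness. Take \(x=u-P_{\eta}u\) and any \(y\in u+U\). Since \(s_{\eta}(x,x)=s_{\eta}(x,y)\),
\[
 \eta\|x\|^{2}+\theta[x]^{2}\leq2\gamma[x]\,\|y\|\leq\theta[x]^{2}+\gamma^{2}\theta^{-1}\|y\|^{2}.
\]
It remains to note that \(\gamma^{2}\theta^{-1}=2\gamma C_{a}\).
\end{proof}

\noindent
\textbf{Two-level preconditioner.}
We tie the absorption to the threshold by
\begin{equation}\label{eq:eta}
 \eta:=32\,\gamma\,C_{a}k_{0}k_{1}\,\tau,
\end{equation}
and allow two choices for the local problems:
\begin{itemize}
 \item[(a)] \(M\) and \(U_{\tau}\) are built with \(\varepsilon+\eta\) in place of \(\varepsilon\);
 \item[(b)] \(M\) and \(U_{\tau}\) are left unchanged, and \(32\gamma C_{a}\|M\|\,\delta\leq1\).
\end{itemize}
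Choice (a) carries no condition. Choice (b) keeps the local solvers and eigenvectors of~\cite{PN}, under a condition on \(\tau\) that involves local stability constants but not \(\kappa\).

Given a residual \(r\), compute \(w:=Mr\) and \(r':=r-A_{\eta}w\), find \(w_{0}\in U_{\tau}\) such that
\[
 s_{\eta}(w_{0},v)=c(r',v)-\imath\theta\,c(Wr',A_{\eta}v),\qquad\forall v\in U_{\tau},
\]
and return \(M_{\eta}r:=w+w_{0}\). We call this one sweep. It serves as a preconditioner for the original problem, and we set \(B_{\eta}:=M_{\eta}A\).

\smallskip
\noindent
\textbf{Two-level analysis.}
Our first main result holds for all values of \(\tau\kappa\). We write \(\cond(B):=\|B\|\,\|B^{-1}\|\).

\begin{theorem}\label{th:main}
Let \(\tau>0\) be such that \(\eta\leq1/2\) in~\eqref{eq:eta}, and make one of the choices (a), (b). Then the coarse problem is well-posed, \(B_{\eta}\) is invertible, and
\[
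 \|B_{\eta}\|\leq\tfrac32,
 \qquad
 \tfrac23(1+\eta^{2}\kappa^{2})^{1/2}\leq\|B_{\eta}^{-1}\|\leq2(1+\eta\kappa).
\]
In particular,
\begin{equation}\label{eq:cond}
 \cond(B_{\eta})\leq3\,(1+32\,\gamma\,C_{a}k_{0}k_{1}\,\tau\kappa).
\end{equation}
If moreover \(\eta\kappa\leq1/4\), then \(\|\Id-B_{\eta}\|\leq3/4\).
\end{theorem}
\begin{proof}
Let \(T_{\eta}:=\Id-MA_{\eta}\). We claim that \(\dist(T_{\eta}u,U_{\tau})\leq2\delta\|u\|\). In case (a) this follows from~\eqref{eq:approx}, written for \(A_{\eta}\). In case (b) it follows from~\eqref{eq:approx}, since \(T_{\eta}=T+\imath\eta M\) and \(\eta\|M\|\leq\delta\).

If \(r=A_{\eta}x\), then \(r'=A_{\eta}T_{\eta}x\) and \(w_{0}=P_{\eta}T_{\eta}x\). By~\eqref{eq:eta}, the constant in Lemma~\ref{lem:stab} equals \(1/(4\delta)\). Hence
\[
 M_{\eta}A_{\eta}=\Id-F,\qquad F:=(\Id-P_{\eta})T_{\eta},\qquad\|F\|\leq\tfrac12.
\]
It follows that \(B_{\eta}=(\Id-F)G\), where \(G:=A_{\eta}^{-1}A\). Set \(Z:=\Id-G=-\imath\eta A_{\eta}^{-1}\). As \(A\) and \(A_{\eta}\) commute, \eqref{eq:dissip} gives \(\|G\|\leq1\) and \(\|Z\|\leq\min(1,\eta\kappa)\). For \(G^{-1}=A_{\eta}A^{-1}=\Id-\imath\eta A^{-1}\), it gives, together with the triangle inequality,
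\[
 (1+\eta^{2}\kappa^{2})^{1/2}\leq\|G^{-1}\|\leq1+\eta\kappa.
\]
The bounds on \(B_{\eta}\) and its inverse follow. The last claim results from \(\Id-B_{\eta}=Z+FG\).
\end{proof}

The proof only uses the sign of \(\im c(Au,u)\) and the estimate~\eqref{eq:approx}. It therefore applies also to finite element discretizations, with the discrete \(\kappa\), and to any dissipative matrix in the algebraic framework of~\cite{NP}.

\smallskip
\noindent
\textbf{Krylov acceleration.}
The bound~\eqref{eq:cond} controls the conjugate gradient method on the normal equations. For GMRES we use the stability of the problem at nearby frequencies, measured by
\[
 \kappa_{*}:=\sup_{-\eta\leq s\leq\eta}\|(A-s)^{-1}\|.
\]

\begin{corollary}\label{cor:krylov}
Under the hypotheses of Theorem~\ref{th:main}, the following holds.
\begin{itemize}
 \item[(i)] The errors \(e^{n}\) of the conjugate gradient method for \(B_{\eta}^{*}B_{\eta}\), preconditioned by \(W\), satisfy
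 \(\|B_{\eta}e^{n}\|\leq2\exp\big(-\tfrac{2n}{3\gamma(1+\eta\kappa)}\big)\|B_{\eta}e^{0}\|\).
 \item[(ii)] Suppose that \(\kappa_{*}<\infty\), and let \(n_{0}:=\lceil10(1+\eta\kappa_{*})\rceil\) and \(\ell:=\lceil\log_{2}(5n_{0})\rceil\). Let \(B_{\eta,\ell}:=(\Id-F^{\ell})G\) be the operator obtained by preconditioning with \(\ell\) sweeps on \(A_{\eta}x=r\). Then \(\|(\Id-B_{\eta,\ell})^{n_{0}}\|\leq1/2\). Hence GMRES in the inner product \(c\), even restarted every \(n_{0}\) steps, halves the residual every \(n_{0}\) steps.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is the classical estimate, since the spectral condition number of \(WB_{\eta}^{*}B_{\eta}\) is at most \(\gamma^{2}\cond(B_{\eta})^{2}\).

For (ii) we use a discrete version of an argument of Wei~\cite{Wei}. Let \(|z|=1\) and \(\lambda:=\imath\eta(1-z)\), so that \(|\re\lambda|\leq\eta\) and \(\im\lambda\geq0\). By~\eqref{eq:dissip}, the operator \((\Id-zZ)^{-1}=\Id-\imath\eta z(A-\lambda)^{-1}\) has norm at most \(R:=1+\eta\kappa_{*}\). With \(\phi_{k}:=\max(0,n-|k-n|)\) we have
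\[
 (\Id-zZ)\textstyle\sum_{k}\phi_{k}z^{k}Z^{k}u=\sum_{k=1}^{2n}(\phi_{k}-\phi_{k-1})z^{k}Z^{k}u.
\]
Parseval's identity and \(\|Z\|\leq1\) give \(\tfrac13n^{3}\|Z^{n}u\|^{2}\leq2nR^{2}\|u\|^{2}\), whence \(\|Z^{n_{0}}\|\leq\sqrt6/10\). Finally \(\Id-B_{\eta,\ell}=Z+F^{\ell}G\). Its \(n_{0}\)-th power differs from \(Z^{n_{0}}\) by at most \((1+2^{-\ell})^{n_{0}}-1\leq e^{1/5}-1\), and \(\sqrt6/10+e^{1/5}-1<1/2\).
\end{proof}

\section{Lower bounds in weak scaling}

\noindent
\textbf{Periodic decompositions.}
From now on \(\mu=\nu=1\), and the unit of length is the distance between subdomains. Thus \(\omega\) is fixed, \(Q:=(-\tfrac12,\tfrac12)^{d}\) and \(\Omega:=(2N+1)Q\). After rescaling, this is the problem in the unit cube at frequency \((2N+1)\omega\).

Let \(S^{j}\) be the translation by \(j\in\mathbb{Z}^{d}\). For a fixed overlap \(0<\rho<1/2\), we take \(\Omega_{j}:=(j+(1+2\rho)Q)\cap\Omega\), \(|j|_{\infty}\leq N\). Outside a fixed neighborhood of \(\partial\Omega\), the objects \(\wO_{j},\chi_{j},E_{j}\) are the translates of fixed \(\wO_{0},\chi_{0},E_{0}\), and \(|\nabla\chi_{0}|\leq C_{\chi}/\rho\). Near \(\partial\Omega\) they are translates of finitely many fixed configurations. The core \(Q^{\circ}:=(1-2\rho)Q\) meets no subdomain other than \(\Omega_{0}\).

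The constants \(k_{0},k_{1},\gamma,C_{a},\|M\|\) are then bounded uniformly in \(N\) and \(\varepsilon\), and we replace them by such bounds. So choice (b) is available for all small \(\tau\). If \(\varepsilon>0\), then \(\kappa\leq\kappa_{*}\leq1/\varepsilon\). If \(\varepsilon=0\), then \(\kappa\leq\kappa_{*}\leq CN\). Indeed, for \(|s|\leq1/2\), \(A-s\) is an impedance problem whose frequency and impedance are comparable to \(\omega\), and on a convex domain the inverse inf-sup constant of such a problem is at most proportional to the diameter in wavelengths~\cite{Melenk,Het}. Consequently
\begin{equation}\label{eq:weak}
 \cond(B_{\eta})\leq C(1+\tau N)\quad(\varepsilon=0),
 \qquad
 \cond(B_{\eta})\leq C(1+\tau/\varepsilon)\quad(\varepsilon>0).
\end{equation}

\smallskip
\noindent
\textbf{Localization of the coarse solve.}
Consider linear maps between \(H^{1}_{\mathrm{loc}}(\mathbb{R}^{d})\) and sequences \((y_{j})_{j\in\mathbb{Z}^{d}}\) in \(\mathbb{C}^{m}\), or from one of these spaces to itself. We call such a map \emph{periodic} if it commutes with the translations and its output on one cell is bounded by its input within a fixed distance, which we call its reach.

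A two-level preconditioned operator has the form \(X=X_{1}+\Phi\mathsf{A}^{-1}\Psi\). Here \(X_{1}\) is the one-level part, \(\Psi u\) is the coarse right-hand side, \(\mathsf{A}\) is the coarse matrix and \(\Phi\) is the prolongation. Suppose that these four maps have bounded reach, and agree away from \(\partial\Omega\) with periodic maps that do not depend on \(N\). On sequences \(y_{j}=e^{\imath j\cdot\xi}y\), the coarse matrix acts by a matrix \(\mathsf{A}(\xi)\) of trigonometric polynomials. Let \(q(\xi):=\det\mathsf{A}(\xi)\). For a trigonometric polynomial \(q(\xi)=\sum_{j}q_{j}e^{-\imath j\cdot\xi}\), we write \(q(S):=\sum_{j}q_{j}S^{j}\).

If \(q\equiv0\), then \(\mathsf{A}(S)\) has a finitely supported null vector, and the coarse problem is singular for large \(N\). Otherwise we use the identity \(\mathsf{A}(S)\adj\mathsf{A}(S)=q(S)\). It shows that, whenever the coarse problem is well-posed,
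\begin{equation}\label{eq:local}
 X\,q(S)u=Yu,\qquad Y:=X_{1}q(S)+\Phi\adj\mathsf{A}(S)\Psi,
\end{equation}
for all \(u\) supported outside a fixed neighborhood of \(\partial\Omega\). The map \(Y\) is periodic. It vanishes on solutions of the homogeneous equation in \(\mathbb{R}^{d}\), because \(X_{1}u\) and \(\Psi u\) depend only on the residual of \(u\). This applies to \(X=B_{0}\) and \(X=B_{\eta}\). An identity of the same kind holds for \(WB_{\eta}^{*}B_{\eta}\), with \(|q|^{2}\) in place of \(q\).

The next lemma is a form of the observation of Babu\v{s}ka and Sauter~\cite{BS} that a fixed stencil cannot be exact for all plane waves.

\begin{lemma}\label{lem:sphere}
A trigonometric polynomial \(q\not\equiv0\) is nonzero on a dense subset of the sphere \(|\xi|=\omega\).
\end{lemma}
\begin{proof}
Choose orthonormal vectors \(\mathbf{e},\mathbf{e}'\) such that the numbers \(j\cdot\mathbf{e}\), for \(q_{j}\neq0\), are distinct. Evaluate the entire function \(t\mapsto q(\omega\mathbf{e}\sin t+\omega\mathbf{e}'\cos t)\) at \(t=\imath y\). Its \(j\)-th term has modulus \(|q_{j}|\exp(\omega\,j\cdot\mathbf{e}\sinh y)\), so one term dominates as \(y\to+\infty\). Hence \(q\) does not vanish identically on the sphere, where it is real analytic.
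\end{proof}

\begin{proposition}\label{prop:linear}
Let \(\varepsilon=0\), and let \(X\) satisfy~\eqref{eq:local} with \(q\not\equiv0\) and a periodic \(Y\) vanishing on solutions in \(\mathbb{R}^{d}\), both independent of \(N\). There is \(c>0\) such that, for large \(N\), some \(e\neq0\) satisfies \(\|p(X)e\|\geq\tfrac12\|e\|\) for all polynomials \(p\) of degree at most \(cN\) with \(p(0)=1\).
\end{proposition}
\begin{proof}
Take \(|\xi_{0}|=\omega\) with \(q(\xi_{0})\neq0\), set \(f:=|q/q(\xi_{0})|^{2}\), and let \(l\geq\max f\) be an integer. The trigonometric polynomial \(h:=f\,(1-(f-1)/l)^{l}\) is a multiple \(qg\) of \(q\). It satisfies \(h(\xi_{0})=1\) and \(0\leq h\leq fe^{1-f}\leq1\).

Let \(r\) bound the reach of \(g(S)\), \(h(S)\) and \(Yg(S)\), and let \(n:=\lfloor N/(20r)\rfloor\). Fix a smooth function \(0\leq\zeta\leq1\), equal to \(1\) on \([-0.8,0.8]^{d}\) and supported in \([-0.9,0.9]^{d}\). Set \(v(x):=\zeta(x/N)e^{\imath\xi_{0}\cdot x}\) and \(e:=h(S)^{n}v\). Plancherel's theorem gives \(\|e\|\leq\|v\|\), and~\eqref{eq:local} gives by induction
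\[
 X^{k}e=(Yg(S))^{k}h(S)^{n-k}v,\qquad0\leq k\leq n.
\]
On \([-0.75N,0.75N]^{d}\), this function equals \(e^{\imath\xi_{0}\cdot x}\) for \(k=0\) and vanishes for \(k\geq1\). Hence \(\|p(X)e\|^{2}\geq((5/6)^{d}-o(1))\|v\|^{2}\) as \(N\to\infty\), and \((5/6)^{3}>1/4\).
\end{proof}

At fixed \(\tau\), the number \(O(N)\) of iterations given by Corollary~\ref{cor:krylov}(i) is therefore of optimal order among all periodic sparse coarse problems. We now show that the Galerkin coarse problem falls short of~\eqref{eq:weak}.

\smallskip
\noindent
\textbf{Resonance of the Galerkin coarse problem.}
It is known from multigrid methods that a coarse correction is spoiled by the mismatch between fine and coarse resonances~\cite{EEO,SAB}. The functions of \(U_{\tau}\) are not explicit, so we first have to prove that a coarse resonance exists and that the one-level method does not cancel it. In this paragraph \(\varepsilon=0\).

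For \(\xi\in\mathbb{R}^{d}\), let \(V_{\xi}\) be the space of \(u\in H^{1}_{\mathrm{loc}}(\mathbb{R}^{d})\) such that \(u(\cdot+j)=e^{\imath j\cdot\xi}u\) for all \(j\). On \(V_{\xi}\), the forms \(a,c\) and the norm are given by integrals over \(Q\), without boundary term. Thus \(a\) is Hermitian and \(|a(u,v)|\leq\|u\|\|v\|\). The normalized plane wave \(u_{\xi}\), proportional to \(e^{\imath\xi\cdot x}\), satisfies
\[
 a(u_{\xi},v)=\alpha\,c(u_{\xi},v),\quad\forall v\in V_{\xi},
 \qquad\alpha=\alpha(\xi):=\frac{|\xi|^{2}-\omega^{2}}{|\xi|^{2}+\omega^{2}}.
\]
Fix \(\xi_{1}\) such that \(|\xi_{1}|=\omega\) and \(|\xi_{1}+2\pi k|\neq\omega\) for \(k\in\mathbb{Z}^{d}\setminus\{0\}\). The kernel of \(a\) on \(V_{\xi_{1}}\) is then spanned by \(u_{\xi_{1}}\).

Let \(\varphi_{1},\dots,\varphi_{m}\) be a basis of \(\operatorname{range}(E_{0}K_{0}\Pi_{0})\), and let \(U_{\xi}\subset V_{\xi}\) be spanned by the \(m\) functions \(\sum_{j}e^{\imath j\cdot\xi}S^{j}\varphi_{i}\). These are linearly independent, because a solution in \(\Omega_{0}\) that vanishes on \(Q^{\circ}\) is zero. The symbol \(\mathsf{A}(\xi)\) of the Galerkin matrix is the matrix of \(a\) in this basis of \(U_{\xi}\). For \(w\in V_{\xi}\), define
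\[
 |w|_{*}:=\sup\{|a(w,\psi)|\ :\ \|\psi\|=1,\ \psi\in U_{\xi}\ \text{or}\ \psi\in H^{1}_{0}(Q^{\circ})\}.
\]

\begin{assumption}\label{hyp:cell}
Either \(\omega<\pi\), or \(\omega^{2}\) is not a Dirichlet eigenvalue of \(-\Delta\) in \(Q\) and \(\rho\leq\rho_{0}\), where \(\rho_{0}=\rho_{0}(d,\omega,C_{\chi})>0\) is provided by the next proof.
\end{assumption}
The second case allows subdomains that are many wavelengths wide, as in~\cite{PN}.

\begin{lemma}\label{lem:garding}
Under Assumption~\ref{hyp:cell}, there are \(g,C>0\) such that, for all small \(\tau\) and all \(\xi\) in a fixed neighborhood of \(\xi_{1}\),
\begin{equation}\label{eq:garding}
 g\|w\|^{2}\leq a(w,w)+C|w|_{*}^{2},\qquad\forall w\in V_{\xi},\ w\perp u_{\xi}.
\end{equation}
\end{lemma}
\begin{proof}
If \(\omega<\pi\) and \(|\xi|\leq\pi\), all the frequencies of \(w\) have modulus at least \(\pi\), and \(g=(\pi^{2}-\omega^{2})/(\pi^{2}+\omega^{2})\) will do.

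In the second case, \(V_{\xi_{1}}=H^{1}_{0}(Q)\oplus\mathcal{H}\), where \(\mathcal{H}\) consists of the functions that solve the equation in \(Q\). We first show that, for each \(\psi\in\mathcal{H}\),
\begin{equation}\label{eq:dense}
 \lim_{\tau\to0}\dist(\psi,U_{\xi_{1}})\longrightarrow0\qquad\text{as }\rho\to0.
\end{equation}
Let \(z\in H^{1}_{0}(\Omega_{0})\) solve \(a_{\Omega_{0}}(z,v)=a_{\Omega_{0}}(\psi,v)\) for all \(v\in H^{1}_{0}(\Omega_{0})\). This problem is uniformly well-posed for small \(\rho\). As \(\rho\to0\), the spaces \(H^{1}_{0}(\Omega_{0})\) decrease to \(H^{1}_{0}(Q)\), on which the right-hand side vanishes. Hence \(\|z\|_{\Omega_{0}}\to0\). Since \(\nabla\chi_{0}\) is supported within \(2\rho\) of \(\partial\Omega_{0}\), Poincar\'e's inequality gives \(\|\chi_{0}z\|_{\Omega_{0}}\leq C\|z\|_{\Omega_{0}}\) uniformly in \(\rho\).

Now \(\psi-z\) solves the equation in the cube \(\Omega_{0}\), so it is a limit in \(H^{1}(\Omega_{0})\) of solutions in \(\mathbb{R}^{d}\)~\cite{Weck}. These are left unchanged by \(R_{0}\). Therefore \(\chi_{0}(\psi-z)\) lies in the closure of the range of \(K_{0}\), which is the closure of the union over \(\tau\) of the ranges of \(K_{0}\Pi_{0}\). As \(\psi=\sum_{j}e^{\imath j\cdot\xi_{1}}S^{j}(\chi_{0}\psi)\), this proves~\eqref{eq:dense}.

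Suppose that no \(\rho_{0}\) makes the lemma true with \(g=1/2\). Then there are decompositions with overlaps \(\rho_{i}\to0\), for each of which~\eqref{eq:garding} fails with \(C=i\) at arbitrarily small \(\tau\) and \(|\xi-\xi_{1}|\). By~\eqref{eq:dense}, we can choose these parameters so that \(\xi\to\xi_{1}\) and every \(\psi\) in a countable dense subset of \(\mathcal{H}\) is a limit in \(H^{1}(Q)\) of elements of the corresponding spaces \(U_{\xi}\). The violating functions \(w_{i}\), of unit norm, satisfy
\[
 1-2\omega^{2}\|w_{i}\|_{L^{2}(Q)}^{2}+i\,|w_{i}|_{*}^{2}<\tfrac12 .
\]
So \(|w_{i}|_{*}\to0\), and by Rellich's theorem a subsequence converges weakly to some \(w\in V_{\xi_{1}}\) with \(w\neq0\) and \(w\perp u_{\xi_{1}}\). In the limit, \(a(w,\cdot)\) vanishes on \(C_{c}^{\infty}(Q)\) and on \(\mathcal{H}\), hence on \(V_{\xi_{1}}\). This contradicts the choice of \(\xi_{1}\).
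\end{proof}

From now on, \(q\) and \(Y\) are those of~\eqref{eq:local} for \(X=B_{0}\). Thus \(X_{1}=\Id-T\) and \(\Psi u=(a_{\mathbb{R}^{d}}(Tu,S^{j}\varphi_{i}))_{j,i}\).

\begin{lemma}\label{lem:resonance}
Under Assumption~\ref{hyp:cell}, for every small enough \(\tau\), there are a unit vector \(\mathbf{e}\) and \(t_{*}>0\) such that:
\begin{itemize}
 \item[(i)] \(q(\omega\mathbf{e})\neq0\), and the real function \(t\mapsto q(t\mathbf{e})\) has a zero of odd order at \(t_{*}\);
 \item[(ii)] on \(V_{t_{*}\mathbf{e}}\), the operator \(Y\) has rank one and has an eigenvalue \(y_{*}\neq0\).
\end{itemize}
\end{lemma}
\begin{proof}
In this proof the constants do not depend on \(\tau\), and \(\xi\) lies in a small fixed ball centered at \(\xi_{1}\). We have
\begin{equation}\label{eq:fiber}
 \dist(Tv,U_{\xi})\leq C\sqrt{\tau}\,\|v\|,\quad\forall v\in V_{\xi},
 \qquad\|(\Id-T)u_{\xi}\|\leq C|\alpha|.
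\end{equation}
The first bound is proved like~\eqref{eq:approx}. The second holds because \((\Id-T)u_{\xi}\) is smooth in \(\xi\) and vanishes for \(|\xi|=\omega\). Hence \(U_{\xi}\) contains a function \(u_{\xi}+w_{0}\) with \(w_{0}\perp u_{\xi}\) and \(\|w_{0}\|\leq C(\sqrt{\tau}+|\alpha|)\). Let \(U'\) be the hyperplane of \(U_{\xi}\) orthogonal to \(u_{\xi}\).

Consider \(w\perp u_{\xi}\) such that \(a(w,\cdot)=0\) on \(U'\) and \(\lambda u_{\xi}+w\in U_{\xi}\), with \(\lambda\in\{0,1\}\). Every \(\psi\in U_{\xi}\) equals \(c(\psi,u_{\xi})(u_{\xi}+w_{0})\) modulo \(U'\), so \(|a(w,\psi)|\leq\|w\|\|w_{0}\|\|\psi\|\). The functions of \(U_{\xi}\) solve the equation in \(Q^{\circ}\), so \(|a(w,\psi)|\leq\lambda|\alpha|\|\psi\|\) for \(\psi\in H^{1}_{0}(Q^{\circ})\). As \(\|w_{0}\|\) is small, \eqref{eq:garding} gives
\begin{equation}\label{eq:w}
 \tfrac12g\|w\|^{2}\leq a(w,w)+C\lambda\alpha^{2}.
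\end{equation}
With \(\lambda=0\), this shows that \(a\) is non-degenerate on \(U'\). So there is a unique \(\varphi=u_{\xi}+w\in U_{\xi}\), with \(w\perp u_{\xi}\), that is \(a\)-orthogonal to \(U'\). Since \(w-w_{0}\in U'\), we have \(a(w,w)=a(w,w_{0})\), and~\eqref{eq:w} gives \(\|w\|\leq C(\sqrt{\tau}+|\alpha|)\). Therefore
\[
 a(\varphi,\varphi)=\alpha+a(w,w)=\alpha+O(\tau+\alpha^{2}).
\]
The splitting \(U_{\xi}=\mathbb{C}\varphi\oplus U'\) is \(a\)-orthogonal and continuous in \(\xi\). Thus \(q(\xi)\) is the product of \(a(\varphi,\varphi)\) and a nonzero factor of constant sign. For a large constant \(C_{1}\) and small \(\tau\), \(q\) then has opposite signs on the surfaces \(\alpha=\pm C_{1}\tau\). In particular \(q\not\equiv0\), and Lemma~\ref{lem:sphere} provides \(\omega\mathbf{e}\) close to \(\xi_{1}\) with \(q(\omega\mathbf{e})\neq0\). On this ray, \(q\) changes sign at a point \(t_{*}\mathbf{e}\) where \(0<|\alpha|\leq C_{1}\tau\). This proves (i).

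At that point, the kernel of \(a\) on \(U_{\xi}\) is spanned by \(\varphi\). The adjugate of \(\mathsf{A}(\xi)\) is then a nonzero multiple of the orthogonal projection on its kernel, so that \(Yv\) is a fixed nonzero multiple of \(a(Tv,\varphi)\varphi\). It remains to prove that \(a(T\varphi,\varphi)\neq0\). We have \(a(w,w)=-\alpha\), hence \(\|w\|\leq C|\alpha|^{1/2}\) by~\eqref{eq:w}. The functional \(a(\cdot,\varphi)=\alpha\,c(\cdot,u_{\xi})+a(\cdot,w)\) therefore has norm at most \(C|\alpha|^{1/2}\), and it vanishes on \(U_{\xi}\). Writing \(T\varphi=u_{\xi}-(\Id-T)u_{\xi}+Tw\) and using~\eqref{eq:fiber}, we obtain
\[
 a(T\varphi,\varphi)=\alpha+O(|\alpha|^{3/2})+O(\sqrt{\tau}\,|\alpha|)=\alpha\,(1+O(\sqrt{\tau}))\neq0.
\]
\end{proof}

\noindent
\textbf{A polynomial inequality.}
A small attenuation turns the coarse resonance into a curve of eigenvalues whose inverses pass within \(O(\varepsilon)\) of the origin. The next lemma limits the growth of the polynomials that are bounded on such a curve.

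\begin{lemma}\label{lem:potential}
Let \(0<\beta\leq1\) and \(C_{1}\geq1\). For every small enough \(r_{0}>0\), there is \(C\) such that the following holds for all small \(\varepsilon>0\). Let \(\Gamma\subset\mathbb{C}\setminus\{0\}\) be a path joining the lines \(\re w=\pm r_{0}\), on which \(|\im w|\leq C_{1}(|\re w|^{1+\beta}+\varepsilon)\). If \(p\) is a polynomial of degree at most \(n\) and \(|p(1/w)|\leq1\) on \(\Gamma\), then \(|p(z)|\leq e^{Cn\varepsilon}\) for \(|z|\leq1/(4r_{0})\).
\end{lemma}
\begin{proof}
We may suppose that \(\Gamma\) is a simple arc in the square \(\Lambda:=[-r_{0},r_{0}]^{2}\). Let \(\mathcal{G}\) be the Green function of its complement in the Riemann sphere, and let \(w_{1}:=1/z\). Bernstein's lemma~\cite[Th.~5.5.7]{Ransford} and the symmetry of \(\mathcal{G}\) give \(\log|p(z)|\leq n\,\mathcal{G}(0,w_{1})\). We must show that \(\mathcal{G}(0,w_{1})\leq C\varepsilon\).

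The map \(w\mapsto w/(1-w/w_{1})\) sends \(w_{1}\) to infinity and is uniformly bi-Lipschitz on \(\Lambda\). The capacity of a continuum is at least a quarter of its diameter~\cite[Th.~5.3.2]{Ransford}. Hence \(\mathcal{G}(\cdot,w_{1})\leq C\) on \(\Lambda\).

Let \(D\) be the component of \(\operatorname{int}\Lambda\setminus\Gamma\) that contains \(0\). Since \(\Gamma\) separates the top of \(\Lambda\) from its bottom, \(D\) misses one of the two regions \(\pm\im w>C_{1}(|\re w|^{1+\beta}+\varepsilon)\). By symmetry, let it be the lower one. With \(v:=w+\imath C_{1}\varepsilon\), we then have \(\im v>-C_{1}|\re v|^{1+\beta}\) on \(D\). Consider the function
\[
 b(w):=\im v-C_{2}\re\big[(-\imath v)^{1+\beta}\big],
\]
which is harmonic in \(D\) for the principal branch. In two small sectors around the real axis, \(\re[(-\imath v)^{1+\beta}]\leq-c|v|^{1+\beta}\). So \(b\geq|v|^{1+\beta}\) on this part of \(D\) if \(C_{2}\) is large. If \(r_{0}\) is small, then \(\im v\geq c|v|\) on the rest of \(D\), and the same bound holds there. Thus \(b\geq0\) on \(\overline{D}\), and \(b\geq(r_{0}/2)^{1+\beta}\) on \(\partial D\cap\partial\Lambda\). As \(\mathcal{G}(\cdot,w_{1})\) vanishes on \(\Gamma\), the maximum principle gives \(\mathcal{G}(0,w_{1})\leq Cb(0)\leq CC_{1}\varepsilon\).
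\end{proof}

\noindent
\textbf{Quadratic growth.}
Our second main result says that the true resonance and the coarse one each cost a factor \(\kappa\).

\begin{theorem}\label{th:galerkin}
Consider the periodic setting above under Assumption~\ref{hyp:cell}, and fix a small enough \(\tau>0\). There are constants \(c,C>0\), depending on \(\tau\) but not on \(N\), \(\varepsilon\) or \(n\), with the following properties.
\begin{itemize}
 \item[(i)] Let \(\varepsilon=0\). For every large \(N\), either the Galerkin coarse problem or \(B_{0}\) is singular, or
 \[
  \|B_{0}\|\geq cN,\qquad\|B_{0}^{-1}\|\geq cN,\qquad\cond(B_{0})\geq c^{2}N^{2}.
 \]
 \item[(ii)] Suppose that \(\tau\) is not an eigenvalue of \(K_{0}^{*}K_{0}\) at \(\varepsilon=0\). For every small \(\varepsilon>0\), every \(n\) and every \(N\geq N_{0}(\varepsilon,n)\), there is \(e\neq0\) such that
 \[
  \|p(B_{0})e\|\geq\tfrac12\exp(-Cn\varepsilon^{2})\,\|e\|
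 \]
 for all polynomials \(p\) of degree at most \(n\) with \(p(0)=1\).
\end{itemize}
\end{theorem}
\begin{proof}
Let \(\zeta_{L}:=\zeta(\cdot/L)\), with \(\zeta\) as in Proposition~\ref{prop:linear}. Near each cell, \(\zeta_{L}\) is constant up to \(O(1/L)\) in \(W^{1,\infty}\). Hence, for any periodic map \(Y'\) and any \(u\in V_{\xi}\), as \(L\to\infty\),
\begin{equation}\label{eq:cutoff}
 \|Y'(\zeta_{L}u)-\zeta_{L}Y'u\|_{\mathbb{R}^{d}}=O(L^{d/2-1}),
 \qquad
 L^{-d/2}\|\zeta_{L}u\|_{\mathbb{R}^{d}}\to\|\zeta\|_{L^{2}}\|u\|_{Q}.
\end{equation}

(i) Let \(e:=q(S)(\zeta_{N}u)\), so that \(B_{0}e=Y(\zeta_{N}u)\) by~\eqref{eq:local}. For \(u=u_{\omega\mathbf{e}}\), we have \(q(\omega\mathbf{e})\neq0\) and \(Yu=0\). Then~\eqref{eq:cutoff} gives \(\|e\|\geq cN^{d/2}\) and \(\|B_{0}e\|\leq CN^{d/2-1}\). For the eigenfunction \(u\) of Lemma~\ref{lem:resonance}(ii), we have \(q(t_{*}\mathbf{e})=0\) and \(Yu\neq0\). Then \(\|e\|\leq CN^{d/2-1}\) and \(\|B_{0}e\|\geq cN^{d/2}\).

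(ii) By the hypothesis on \(\tau\), the projection \(\Pi_{0}\) depends smoothly on \(\varepsilon\) near \(0\), and we choose the \(\varphi_{i}\) smooth in \(\varepsilon\). For \(t\in\mathbb{C}\), identify \(V_{t\mathbf{e}}\) with \(V_{0}\) through multiplication by \(e^{-\imath t\mathbf{e}\cdot x}\). Then \(q\) and \(Y\) define families \(q(t,\varepsilon)\) and \(Y(t,\varepsilon)\) that are smooth, and entire in \(t\). Set \(B(t):=Y(t,\varepsilon)/q(t,\varepsilon)\). For real \(t\) and \(\varepsilon>0\), coercivity gives \(q(t,\varepsilon)\neq0\). Let \(\Sigma\) be the union of the spectra of \(B(t)\) over a compact real interval containing \(\omega\) and \(t_{*}\) in its interior. This set is compact. We claim that, for every polynomial \(p\) of degree at most \(n\),
\begin{equation}\label{eq:claim}
 |p(0)|\leq\exp(Cn\varepsilon^{2})\max_{\Sigma}|p|.
\end{equation}
To prove it, suppose that \(|p|\leq1\) on \(\Sigma\). Since \(q(\omega,0)\neq0\), there are \(t_{0},r_{1}>0\) such that, for small \(\varepsilon\), \(B(t)\) is holomorphic near the disc \(|t-\omega|\leq t_{0}\) and has norm at most \(r_{1}\) on it. We take the real diameter of this disc inside the above interval.

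\emph{Step 1: the coarse resonance.}
By Lemma~\ref{lem:resonance}, \(y_{*}\) is a simple eigenvalue of \(Y(t_{*},0)\). So \(Y(t,\varepsilon)\) has an eigenvalue \(y=y_{*}+O(|t-t_{*}|+\varepsilon)\), continuous in \(t\), and \(z(t):=y/q(t,\varepsilon)\) belongs to \(\Sigma\) for real \(t\) near \(t_{*}\). The zero of \(x:=q(t,0)\) at \(t_{*}\) has odd order \(k\). Hence \(x\) covers a real neighborhood of \(0\), and
\[
 y_{*}/z(t)=x+O(|x|^{1+1/k}+\varepsilon).
\]
We apply Lemma~\ref{lem:potential} to this path and to the polynomial \(p(y_{*}\,\cdot)\), with \(\beta=1/k\) and \(r_{0}\leq|y_{*}|/(4r_{1})\). It gives \(\log|p(z)|\leq Cn\varepsilon\) for \(|z|\leq r_{1}\).

\emph{Step 2: the true resonance.}
Let \(h(t)\) be the logarithm of the spectral radius of \(p(B(t))\). It is subharmonic by Vesentini's theorem~\cite[Th.~6.4.2]{Ransford}. Consider the upper half of the disc \(|t-\omega|\leq t_{0}\). On its diameter \(h\leq0\), and on its semicircle \(h\leq Cn\varepsilon\) by Step~1. The plane wave with complex wavenumber \(t_{\varepsilon}:=\omega\exp(\imath\arctan\varepsilon)\) solves the homogeneous equation. It thus lies in the kernel of \(B(t_{\varepsilon})\), and \(\log|p(0)|\leq h(t_{\varepsilon})\). The harmonic measure of the semicircle seen from \(t_{\varepsilon}\) is \(O(\varepsilon)\). Hence \(h(t_{\varepsilon})\leq Cn\varepsilon^{2}\), which is~\eqref{eq:claim}.

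\emph{Step 3: the bounded domain.}
By~\eqref{eq:claim} and the theorems of Hahn--Banach and Carath\'eodory, there is a finite formula \(p(0)=\sum_{i}c_{i}p(z_{i})\), exact for degree at most \(n\), with \(z_{i}\in\Sigma\) and \(\sum_{i}|c_{i}|\leq\exp(Cn\varepsilon^{2})\). Normalize the \(|c_{i}|\) to a probability measure, and average it with the uniform measure on \(n+1\) distinct points of \(\Sigma\). By the Cauchy--Schwarz inequality, the resulting weights \(m_{i}\) define a positive definite Hermitian form on the polynomials of degree at most \(n\), with
\begin{equation}\label{eq:quadrature}
 \textstyle\sum_{i}m_{i}|p(z_{i})|^{2}\geq\tfrac12\exp(-2Cn\varepsilon^{2})\,|p(0)|^{2}.
\end{equation}
Each \(z_{i}\) is in the spectrum of some \(B(t)\) with \(t\) real. Since \(B(t)-\Id\) is compact, \(z_{i}\) has approximate eigenvectors \(u\). Let \(e_{i}\) be the function \(q(S)^{n}(\zeta_{L}u)\), scaled to unit norm. For large \(N\), \eqref{eq:local} gives
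\[
 B_{0}^{k}\,q(S)^{n}(\zeta_{L}u)=Y^{k}q(S)^{n-k}(\zeta_{L}u),\qquad0\leq k\leq n.
\]
These functions have compact support and do not depend on \(N\). By~\eqref{eq:cutoff}, we can choose \(u\) and then \(L\) so that all the norms \(\|B_{0}^{k}e_{i}-z_{i}^{k}e_{i}\|\) are as small as we wish. Translate the \(e_{i}\) so that the supports for different \(i\) are disjoint, take \(N\) large, and set \(e:=\sum_{i}\sqrt{m_{i}}\,e_{i}\). Then \(\|e\|=1\), and the Hermitian form \(p\mapsto\|p(B_{0})e\|^{2}\) is as close as we wish to the form in~\eqref{eq:quadrature}. It can thus be made larger than half of that form, which concludes the proof.
\end{proof}

In a large attenuating medium, GMRES with the Galerkin coarse problem therefore needs at least \(c\varepsilon^{-2}\geq c\kappa^{2}\) iterations to divide the residual by four, in the worst case. With the same local solvers and the same coarse space, Corollary~\ref{cor:krylov} achieves this in \(O((1+\tau/\varepsilon)\log(2+\tau/\varepsilon))\) sweeps. In a lossless medium, the quadratic bound is proved for the condition number only. For GMRES we have there only the linear bound of Proposition~\ref{prop:linear}.

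\section{Numerical illustration}

We end by comparing this mechanism with the Marmousi experiment of~\cite{PN}. The comparison is heuristic, since Theorem~\ref{th:galerkin} does not cover that medium. We report no new computation, and the stabilized method has not been tested numerically.

The simplest symbol with one true and one coarse resonance is \((x-\imath\varepsilon)/(x+\Delta-\imath\varepsilon)\), \(x\in\mathbb{R}\), where \(\Delta\) is the dispersion error of the coarse space. Its values fill a circle, on which the optimal polynomial convergence factor is \((1+4\varepsilon^{2}/\Delta^{2})^{-1/2}\). If the losses through the boundary act as an attenuation proportional to \(1/\omega\), the number of iterations needed to reach \(10^{-8}\) should be close to
\begin{equation}\label{eq:fit}
 2\log(10^{8})\big/\log(1+\omega_{0}^{2}/\omega^{2}),
\end{equation}
with one parameter \(\omega_{0}\) for each coarse space. This count grows slowly for \(\omega\ll\omega_{0}\) and quadratically for \(\omega\gg\omega_{0}\). Table~\ref{tab:fit} shows that it follows the trend of the three series in~\cite{PN}, with the largest discrepancy for the smallest space at low frequency. It suggests that the two larger spaces would also enter the quadratic regime at higher frequencies.

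\begin{table}
 \centering
 \begin{tabular}{c|cc|cc|cc}
  & \multicolumn{2}{c|}{\(7.5\%\)} & \multicolumn{2}{c|}{\(10\%\)} & \multicolumn{2}{c}{\(12.5\%\)}\\
  \(\omega\) & observed & model & observed & model & observed & model\\
  \hline
  \(30\pi\)  & 25  & 39  & 16 & 14 & 13 & 11\\
  \(42\pi\)  & 46  & 62  & 20 & 18 & 15 & 14\\
  \(60\pi\)  & 94  & 110 & 27 & 25 & 20 & 18\\
  \(84\pi\)  & 202 & 200 & 42 & 38 & 26 & 25\\
  \(120\pi\) & 389 & 389 & 62 & 62 & 37 & 37
 \end{tabular}
 \caption{GMRES iteration counts from~\cite[Table~1]{PN} for three coarse space sizes, and values of~\eqref{eq:fit} with \(\omega_{0}\) fitted on the last row.}\label{tab:fit}
\end{table}

\end{document}
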